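# A SHORT PROOF OF THE LOCAL CONVERGENCE OF ALTERNATING LEAST SQUARES AT NONDEGENERATE CANONICAL TENSOR APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uschmajew's local convergence theorem for the ALS algorithm in the real canonical format is given a short, self-contained proof. The theorem concerns an equilibrated local minimizer without zero columns at which the Hessian is singular only in the directions of rescaling. It is obtained with the original norm and the original contraction factor. The proof combines an elementary descent inequality with Taylor's formula for the loss function. The derivative of the iteration is never computed, and no theory of linear iterative methods is used.

**Key words.** ALS, canonical tensor format, local convergence, sufficient decrease

**AMS subject classifications.** 15A69, 65K05, 65K10

## 1. Introduction

The alternating least squares algorithm (ALS) fits a sum of $r$ rank-one terms to a tensor by optimizing one factor matrix at a time. The factors can be rescaled without changing the sum, so minimizers are not isolated and the Hessian at them is singular. Uschmajew [12, Theorem 3.3] considered a local minimizer without zero columns at which this is the only degeneracy of the Hessian. He proved that ALS, with a normalization after each cycle, converges locally to the normalized minimizer. In a suitable norm, each cycle multiplies the error by at most $q+\epsilon$, where $q<1$ is the energy seminorm of the derivative of one cycle. The purpose of this note is to simplify the proof.

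The argument in [12] has three main ingredients. The derivative of a cycle is identified with the block Gauss–Seidel matrix of the Hessian, which is quoted from [3]. This matrix contracts the energy seminorm, which is quoted from the theory of semidefinite systems [5, 6]. Finally, the null space of the derivative of the normalization is found by splitting the parameter space and counting dimensions. Later treatments for matrices and tensor trains [10, 11] and for moving subspaces [9] also compute the linearized iteration and then appeal to the convergence theory of a linear method. Explicit estimates for orthogonally and incoherently decomposable tensors are obtained by other means in [4].

A second line of work starts from the decrease of the loss during one cycle [2, 7, 13, 14]. In [13, 14] this is combined with the Łojasiewicz inequality. In [8], following [1, Theorem 4.5.6], it is combined with a positive definite Riemannian Hessian and gives R-linear convergence of ALS for matrices. These results do not provide the one-step estimate with the factor $q$. For convex problems with two blocks, the note [15] describes a way to obtain tight local rates for the function values without a Jacobian.

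Our descent inequality, Lemma 3.1, is not new: its proof follows [13, Propositions 8–10], see also [14]. The contribution is the observation that this inequality gives the whole theorem and makes the three ingredients above unnecessary. Its second-order term at the minimizer says that $q<1$. A second expansion of the loss, in which the crude descent constant does not occur, gives the factor $q+\epsilon$. We know of no earlier proof of the theorem along these lines. Only calculus and basic linear algebra are used.

**Notation.** The Euclidean (Frobenius) inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. For linear operators, $\|\cdot\|$ is the induced norm. The gradient and Hessian of $f$ are $\nabla f$ and $f''$, and $f''(\mathbf x)[\mathbf h,\mathbf h]=(\mathbf h,f''(\mathbf x)\mathbf h)$.

## 2. The ALS algorithm

We allow any order $d\ge2$; the case written out in [12] is $d=3$. Fix $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ and $r\in\mathbb N$, and let
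$$\mathcal X=\mathbb R^{n_1\times r}\times\dots\times\mathbb R^{n_d\times r}.$$
For $\mathbf x=(\mathbf A_1,\dots,\mathbf A_d)\in\mathcal X$, let $a_{ij}$ be the $j$th column of $\mathbf A_i$. The loss function is
$$f(\mathbf x)=\frac12\Big\|\mathcal T-\sum_{j=1}^r a_{1j}\otimes\dots\otimes a_{dj}\Big\|^2 .$$

Let $\mathcal X_i\subset\mathcal X$ be the subspace on which all blocks but the $i$th vanish, and let $\nabla_if$ be the component of $\nabla f$ in $\mathcal X_i$. These subspaces are mutually orthogonal, and $f$ is quadratic on each affine space $\mathbf x+\mathcal X_i$. The $i$th micro-step and the full cycle are
$$S_i(\mathbf x)=\operatorname*{argmin}_{\mathbf y\in\mathbf x+\mathcal X_i}f(\mathbf y),\qquad S=S_d\circ\dots\circ S_1,$$
wherever the minimizers are unique.

A *rescaling* of $\mathbf x$ is a point $(\mathbf A_1D_1,\dots,\mathbf A_dD_d)$, where the $D_i$ are positive diagonal matrices with product $I$. Let $\hat{\mathcal X}$ be the open set of points without zero columns. The *equilibration* $R\colon\hat{\mathcal X}\to\hat{\mathcal X}$ is the smooth map given by
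$$a_{ij}\mapsto\delta_j\frac{a_{ij}}{\|a_{ij}\|},\qquad \delta_j=\big(\|a_{1j}\|\cdots\|a_{dj}\|\big)^{1/d}.$$
Neither $f$ nor $R$ changes when its argument is rescaled. Since $R(\mathbf x)$ is itself a rescaling of $\mathbf x$, we have
$$f\circ R=f,\qquad R\circ R=R.\tag{2.1}$$
Fixed points of $R$ are called *equilibrated*.

**Algorithm 1** (ALS with equilibration). Given $\mathbf x^{(0)}$, compute
$$\mathbf x^{(n+1)}=R(S(\mathbf x^{(n)})),\qquad n=0,1,2,\dots$$

## 3. Convergence analysis

As in [12, Section 3], we fix an equilibrated local minimizer $\mathbf x^*=(\mathbf A_1^*,\dots,\mathbf A_d^*)\in\hat{\mathcal X}$ of $f$. Then $\nabla f(\mathbf x^*)=0$, and $H=f''(\mathbf x^*)$ is positive semidefinite.

### 3.1. The positive definiteness assumption

The hypothesis of [12] is that $H$ vanishes only in directions tangent to the rescalings of $\mathbf x^*$.

**Assumption 1.** *The null space of $H$ is*
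$$K=\{(\mathbf A_1^*\Delta_1,\dots,\mathbf A_d^*\Delta_d)\mid \Delta_i\text{ diagonal},\ \Delta_1+\dots+\Delta_d=0\}.$$

The following lemma contains all that we need to know about $S$.

**Lemma 3.1.** *Under Assumption 1, $S$ is defined and smooth near $\mathbf x^*$, and $S(\mathbf x^*)=\mathbf x^*$. There is $c>0$ such that, for all $\mathbf x$ near $\mathbf x^*$,*
$$f(S(\mathbf x))\le f(\mathbf x)-\frac c2\|\nabla f(\mathbf x)\|^2.\tag{3.1}$$

*Proof.* If an element of $K$ lies in $\mathcal X_i$, then $\Delta_k=0$ for $k\ne i$, because $\mathbf A_k^*$ has no zero column. Hence also $\Delta_i=0$. So $H$ is positive definite on each $\mathcal X_i$. By continuity, there are an open ball $B$ around $\mathbf x^*$ and constants $m,L>0$ with
$$f''(\mathbf y)[\mathbf v,\mathbf v]\ge m\|\mathbf v\|^2,\qquad\|f''(\mathbf y)\|\le L\qquad(\mathbf y\in B,\ \mathbf v\in\mathcal X_i,\ 1\le i\le d).\tag{3.2}$$
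For $\mathbf y\in B$, the normal equations for $S_i(\mathbf y)$ are therefore nonsingular. Their coefficients are polynomials in $\mathbf y$, so $S_i$ is smooth on $B$. It fixes $\mathbf x^*$ because $\nabla f(\mathbf x^*)=0$. Thus, for $\mathbf x$ near $\mathbf x^*$, the points $\mathbf y_0=\mathbf x$ and $\mathbf y_i=S_i(\mathbf y_{i-1})$ lie in $B$, and $S(\mathbf x)=\mathbf y_d$ is smooth in $\mathbf x$.

Put $\mathbf v_i=\mathbf y_i-\mathbf y_{i-1}\in\mathcal X_i$ and $s=(\sum_i\|\mathbf v_i\|^2)^{1/2}$. By orthogonality, $\|\mathbf x-\mathbf y_i\|\le s$. Since $\nabla_if(\mathbf y_i)=0$ and $f$ is quadratic on $\mathbf y_i+\mathcal X_i$,
$$
\begin{aligned}
f(\mathbf y_{i-1})-f(\mathbf y_i)&=\tfrac12f''(\mathbf y_i)[\mathbf v_i,\mathbf v_i]\ge\tfrac m2\|\mathbf v_i\|^2,\\
\|\nabla_if(\mathbf x)\|^2&=\|\nabla_if(\mathbf x)-\nabla_if(\mathbf y_i)\|^2\le L^2s^2.
\end{aligned}\tag{3.3}
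$$
Summing over $i$ gives $f(\mathbf x)-f(S(\mathbf x))\ge ms^2/2$ and $\|\nabla f(\mathbf x)\|^2\le dL^2s^2$. This proves (3.1) with $c=m/(dL^2)$. □

### 3.2. Convergence theorem

Following [12], we measure errors by
$$|\mathbf h|_E^2=(\mathbf h,H\mathbf h),\qquad|\mathbf h|_*^2=\|\mathbf h-R'(\mathbf x^*)\mathbf h\|^2+|\mathbf h|_E^2 .$$
For a linear map $Q$, let $|Q|_E$ be the least constant $C\ge0$ with $|Q\mathbf h|_E\le C|\mathbf h|_E$ for all $\mathbf h$, or $\infty$ if there is none.

The idea is that, at an equilibrated point $\mathbf x$, the squared error $|\mathbf x-\mathbf x^*|_*^2$ agrees to leading order with $2(f(\mathbf x)-f(\mathbf x^*))$. It is therefore enough to follow the values of $f$, which $S$ decreases and $R$ preserves.

**Theorem 3.2** (Uschmajew [12, Theorem 3.3]). *Let $\mathbf x^*\in\hat{\mathcal X}$ be an equilibrated local minimizer of $f$ satisfying Assumption 1. Then $q=|S'(\mathbf x^*)|_E<1$, and $|\cdot|_*$ is a norm. Given $\epsilon>0$, if $\mathbf x^{(0)}$ is sufficiently close to $\mathbf x^*$, then Algorithm 1 is well defined and converges linearly to $\mathbf x^*$, with*
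$$|\mathbf x^{(n+1)}-\mathbf x^*|_*\le(q+\epsilon)\,|\mathbf x^{(n)}-\mathbf x^*|_*\qquad\text{for all }n\ge0.$$

*Proof.* Put $g=2(f-f(\mathbf x^*))$ and $\mathbf x=\mathbf x^*+\mathbf h$. Write $a\simeq b$ if $a-b=o(\|\mathbf h\|^2)$ as $\mathbf h\to0$. If a map $G$ fixes $\mathbf x^*$ and is differentiable there, Taylor's formula for $f$ gives
$$g(G(\mathbf x))\simeq|G(\mathbf x)-\mathbf x^*|_E^2\simeq|G'(\mathbf x^*)\mathbf h|_E^2.\tag{3.4}$$
By Lemma 3.1, and because $\hat{\mathcal X}$ is open, this applies to $S$ and $R\circ S$ as well as to the identity.

*Step 1: $q<1$.* By (3.1), (3.4) and $\nabla f(\mathbf x)=H\mathbf h+o(\|\mathbf h\|)$,
$$|S'(\mathbf x^*)\mathbf h|_E^2\simeq g(S(\mathbf x))\le g(\mathbf x)-c\|\nabla f(\mathbf x)\|^2\simeq|\mathbf h|_E^2-c\|H\mathbf h\|^2.\tag{3.5}$$
Both ends are quadratic forms in $\mathbf h$. Replacing $\mathbf h$ by $t\mathbf h$, dividing by $t^2$ and letting $t\to0$ shows that the inequality between them holds exactly, for all $\mathbf h$. If $\lambda$ is the smallest positive eigenvalue of $H$, then $\|H\mathbf h\|^2\ge\lambda|\mathbf h|_E^2$. Hence $q^2\le1-c\lambda<1$.

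*Step 2: the seminorm $|\cdot|_*$ is a norm.* Let $|\mathbf h|_*=0$. Then $\mathbf h=R'(\mathbf x^*)\mathbf h$ and $H\mathbf h=0$. By Assumption 1, $\mathbf h$ is the velocity at $t=0$ of a curve $(\mathbf A_1^*e^{t\Delta_1},\dots,\mathbf A_d^*e^{t\Delta_d})$ of rescalings of $\mathbf x^*$. As $R$ is constant on this curve, $\mathbf h=R'(\mathbf x^*)\mathbf h=0$.

*Step 3: the error estimate.* Let $\mathbf x^+=R(S(\mathbf x))$ and $\mathbf h^+=\mathbf x^+-\mathbf x^*$, so that $\mathbf h^+=O(\|\mathbf h\|)$. Both $\mathbf x^+$ and $\mathbf x^*$ are fixed by $R$, whence
$$\mathbf h^+=R(\mathbf x^+)-R(\mathbf x^*)=R'(\mathbf x^*)\mathbf h^++o(\|\mathbf h\|).$$
Together with (3.4) and (2.1), this gives
$$|\mathbf h^+|_*^2\simeq|\mathbf h^+|_E^2\simeq g(\mathbf x^+)=g(S(\mathbf x))\simeq|S'(\mathbf x^*)\mathbf h|_E^2\le q^2|\mathbf h|_*^2.\tag{3.6}$$
By Step 2 and the equivalence of norms, the remainders are $o(|\mathbf h|_*^2)$. Thus $|\mathbf h^+|_*\le(q+\epsilon)|\mathbf h|_*$ for all $\mathbf x$ in a small $|\cdot|_*$-ball around $\mathbf x^*$. We may assume $q+\epsilon<1$. Then $R\circ S$ maps this ball into itself, and induction on $n$ completes the proof. □

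### 3.3. General target functions

The same argument yields the extension [12, Theorem 3.4]. For $J\in C^2(\mathbb R^{n_1\times\dots\times n_d},\mathbb R)$, let
$$f(\mathbf x)=J\Big(\sum_{j=1}^ra_{1j}\otimes\dots\otimes a_{dj}\Big),\tag{3.7}$$
and let $f''_{ii}(\mathbf y)\colon\mathcal X_i\to\mathcal X_i$ be the $i$th diagonal block of the Hessian. Each micro-step is replaced by one Newton step:
$$\hat S_i(\mathbf y)=\mathbf y-f''_{ii}(\mathbf y)^{-1}\nabla_if(\mathbf y),\qquad\hat S=\hat S_d\circ\dots\circ\hat S_1.$$

**Theorem 3.3.** *Let $f$ be given by (3.7) with $J\in C^2$, and let $\mathbf x^*\in\hat{\mathcal X}$ be an equilibrated local minimizer satisfying Assumption 1. Then the conclusions of Theorem 3.2 hold with $\hat S$ in place of $S$.*

*Proof.* The function $f$ is $C^2$ and satisfies (2.1). The proof of Theorem 3.2 therefore applies once we know that $\hat S$ is defined near $\mathbf x^*$, fixes $\mathbf x^*$, is differentiable there, and satisfies (3.1).

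Choose $B,m,L$ as in (3.2), and shrink $B$ so that $\|f''(\mathbf y)-f''(\mathbf z)\|\le m/2$ for $\mathbf y,\mathbf z\in B$. Each $\hat S_i$ is defined on $B$ and fixes $\mathbf x^*$. It is differentiable at $\mathbf x^*$, since $(f''_{ii})^{-1}$ is continuous, while $\nabla_if$ is differentiable and vanishes at $\mathbf x^*$.

For $\mathbf x$ near $\mathbf x^*$, define $\mathbf y_i\in B$, $\mathbf v_i$ and $s$ as in Lemma 3.1, using $\hat S_i$. Now $\nabla_if(\mathbf y_{i-1})=-f''_{ii}(\mathbf y_{i-1})\mathbf v_i$. With an intermediate point $\mathbf z_i\in B$ from Taylor's formula, (3.3) is replaced by
$$
\begin{aligned}
f(\mathbf y_{i-1})-f(\mathbf y_i)&=f''(\mathbf y_{i-1})[\mathbf v_i,\mathbf v_i]-\tfrac12f''(\mathbf z_i)[\mathbf v_i,\mathbf v_i]\ge\tfrac m4\|\mathbf v_i\|^2,\\
\|\nabla_if(\mathbf x)\|&\le\|\nabla_if(\mathbf y_{i-1})\|+L\|\mathbf x-\mathbf y_{i-1}\|\le2Ls.
\end{aligned}
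$$
As before, (3.1) follows, now with $c=m/(8dL^2)$. □

### 3.4. Discussion of the proof

The first paragraph of the proof of Lemma 3.1 shows that the algorithm is defined, and is essentially the corresponding argument of [12]. The invariance properties of $R$ are also used there. The remaining ingredients of that proof are replaced as follows.

| Ingredient of [12] | Replacement |
|---|---|
| The Gauss–Seidel formula for $S'(\mathbf x^*)$, quoted from [3] | None; only the existence of $S'(\mathbf x^*)$ is used |
| Contractivity of semidefinite Gauss–Seidel, quoted from [5, 6] | The two estimates (3.3) and the expansion (3.5) |
| The exact null space of $R'(\mathbf x^*)$, by a splitting and a dimension count | Only the immediate inclusion $K\subset\ker R'(\mathbf x^*)$ |

The products of projections in [9], and the invariant complements and quotient manifolds in [10], are not needed either.

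## REFERENCES

[1] P.-A. Absil, R. Mahony, R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, 2008.

[2] A. Beck, L. Tetruashvili, On the convergence of block coordinate descent type methods, SIAM J. Optim., 23 (2013), pp. 2037–2060.

[3] J.C. Bezdek, R.J. Hathaway, Convergence of alternating optimization, Neural Parallel Sci. Comput., 11 (2003), pp. 351–368.

[4] N. Hu, M.A. Iwen, D. Needell, R. Wang, Convergence of the alternating least squares algorithm for CP tensor decompositions, arXiv:2505.14037, 2025.

[5] H.B. Keller, On the solution of singular and semidefinite linear systems by iteration, J. Soc. Ind. Appl. Math., Ser. B, Numer. Anal., 2 (1965), pp. 281–290.

[6] Y.-J. Lee, J. Wu, J. Xu, L. Zikatanov, On the convergence of iterative methods for semidefinite linear systems, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 634–641.

[7] Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, Ann. Oper. Res., 46 (1993), pp. 157–178.

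[8] G. Olikier, A. Uschmajew, B. Vandereycken, Gauss–Southwell type descent methods for low-rank matrix optimization, arXiv:2306.00897, 2023.

[9] I.V. Oseledets, M.V. Rakhuba, A. Uschmajew, Alternating least squares as moving subspace correction, SIAM J. Numer. Anal., 56 (2018), pp. 3459–3479.

[10] I.V. Oseledets, M.V. Rakhuba, A. Uschmajew, Local convergence of alternating low-rank optimization methods with overrelaxation, Numer. Linear Algebra Appl., 30 (2023), e2459.

[11] T. Rohwedder, A. Uschmajew, On local convergence of alternating schemes for optimization of convex problems in the tensor train format, SIAM J. Numer. Anal., 51 (2013), pp. 1134–1162.

[12] A. Uschmajew, Local convergence of the alternating least squares algorithm for canonical tensor approximation, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 639–652. Numbering as in Preprint 103, DFG-SPP 1324, 2011.

[13] A. Uschmajew, A new convergence proof for the higher-order power method and generalizations, Pac. J. Optim., 11 (2015), pp. 309–321. Numbering as in arXiv:1407.4586.

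[14] Y. Xu, W. Yin, A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion, SIAM J. Imaging Sci., 6 (2013), pp. 1758–1789.

[15] Non-asymptotic local convergence analysis of alternating minimization, blog post, April 12, 2026, https://web.stanford.edu/~gwz/blogs/4/index.html.
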